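\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{A sharp trade-off between robust convergence and statistical accuracy in joint state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moving horizon estimators of states and constant parameters come with a worst-case error bound that has a gain $c$ and a decay rate $\rho$. We ask how accurate any estimator with such a bound can be when the disturbances turn out to be random. We consider Lipschitz, incrementally stabilizable systems with $p$ outputs and nondegenerate i.i.d.\ noise, and require the bound on a neighborhood of the noise support. Then no such estimator is consistent. If the system is also jointly incrementally input/output-to-state stable ($\delta$-IOSS) and some consistent estimator exists, the least gain compatible with a steady-state mean-square parameter error $\varepsilon$ is $\exp\sqrt{(2/p)\ln(1/\rho)\ln(1/\varepsilon)}$, up to a factor that is uniform in $\varepsilon$ and in $\rho\in[\rho_0,1)$, where $\rho_0$ is an achievable rate. It is attained by projecting the consistent estimate onto a ball around the moving horizon estimate. Linear estimators need a gain exponential in $1/\varepsilon$ even in a scalar example. For bounded noise, we also find the gain growth needed for almost sure convergence, and we construct a consistent estimator for jointly $\delta$-IOSS output-injection systems on compact convex sets.
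\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An estimator of a constant parameter is expected to do two things. It should recover from arbitrary disturbances, and it should become more accurate as noisy data accumulate. The first requirement favors discarding old data and the second favors keeping them. This paper determines how far both can be met by one estimator.

The first requirement is the subject of robust stability theory for moving horizon estimation (MHE), see, e.g., \citep{Allan2021,Schiller2023L}. \cite{SM2023} extended this theory to unknown constant parameters. Under a joint $\delta$-IOSS condition, their state and parameter error is at most a gain $c$ times the largest past disturbance, discounted at a rate $\rho$. Later work treats insufficient excitation \citep{SM2023b,Muntwiler2023}. These guarantees are deterministic. The simulation in \citep{SM2023}, however, uses i.i.d.\ noise. It shows a temporary excursion of the parameter error, for which a longer horizon is one of the suggested remedies. This raises a question: can a longer horizon, or any other estimator with the same guarantee, average out the noise? If not, how much error must remain?

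The closest results that we know concern particular algorithms. \cite{Bruce2020} showed that recursive least squares with a constant forgetting factor below one is inconsistent, and gave conditions for consistency under a prescribed forgetting schedule. Their proof computes the variance of a linear estimator. It does not cover estimators that decide from the data when to forget, as in \citep{Fortescue1981}, and we will see that nonlinear estimators can do far better. \cite{Kim2026a,Kim2026b} study identification under both random noise and sparse attacks, and \cite{Chakraborty2026} quantify the accuracy lost by limiting the influence of a single sample. Neither constraint is a time-discounted bound relative to the true parameter.

\textit{Contribution} \ \
We consider Lipschitz systems that are incrementally stabilizable through the process disturbance. The noise is i.i.d., the measurement noise has a bounded density that is bounded below near zero, and the worst-case bound must hold on a neighborhood of the noise support. First, we prove that the mean-square parameter error of every estimator with gain $c$ and rate $\rho$ stays above a floor of the form
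\[
\exp\Big(-\frac{p\,(\ln c+O(1))^2}{2\ln(1/\rho)}\Big)
\]
(Theorem~\ref{thm:lower}). Second, for jointly $\delta$-IOSS systems, we modify MHE so that its error exceeds that of any given estimator by at most a term of the same form (Theorem~\ref{thm:main}). If a consistent estimator exists, this determines the optimal gain up to a constant factor. The dynamics, the noise law and the numbers of states and parameters affect only that factor. For bounded noise, we further show that the excess error is exponentially small in $1/(1-\rho)$ at every gain above that of MHE (Theorem~\ref{thm:gain}), and we give a series test for almost sure convergence under time-varying bounds (Theorem~\ref{thm:as}). Finally, we construct a consistent estimator for jointly $\delta$-IOSS output-injection systems with compact convex state set and bounded noise (Theorem~\ref{thm:cons}).

Several tools are borrowed. Restricting one estimate to a neighborhood of another is the limited translation idea of \cite{Efron1971}; what matters here is the choice of the radius. Squared-logarithm asymptotics are known for small deviations of geometrically weighted sums \citep{Dunker1998}. The estimator of Section~\ref{sec:cons} is a minimum distance estimator \citep{Wolfowitz1957}.

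\textit{Notation} \ \
We write $\mathbb{I}_{[a,b]}$ for the integers between $a$ and $b$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_P^2=x^\top Px$. The closed centered ball of radius $r$ is $\mathbb{B}_r$, and $\omega_p$ is the volume of $\mathbb{B}_1$ in $\mathbb{R}^p$. We set $\ln^+a=\max\{\ln a,0\}$, and $\lambda_{\max}(\cdot,\cdot)$ is the largest generalized eigenvalue. For rates $\rho,\rho_0\in(0,1)$, we always write $\gamma=\ln(1/\rho)$ and $\gamma_0=\ln(1/\rho_0)$.

\section{Problem setup}

Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,u_t,w_t,\theta),\\
y_t&=h(x_t,u_t,\theta)+v_t,
\end{align}
\end{subequations}
with $x_t\in\mathbb{X}\subseteq\mathbb{R}^n$, $u_t\in\mathbb{U}$, $y_t\in\mathbb{R}^p$, and disturbance $d_t=(w_t,v_t)\in\mathbb{D}=\mathbb{W}\times\mathbb{V}$. The sets are closed, $f$ and $h$ are continuous, and $f$ takes values in $\mathbb{X}$. The constant parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb{R}^o$ of diameter $\Delta>0$. The input sequence and an initial guess $(\hat x_0,\hat\theta_0)\in\mathbb{X}\times\Theta$ are fixed and known. A \emph{trajectory} is any solution of \eqref{eq:sys} within these sets.

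An \emph{estimator} is a sequence of Borel maps $(y_0,\dots,y_{t-1})\mapsto(\hat x_t,\hat\theta_t)\in\mathbb{X}\times\Theta$, $t\ge1$. Memory and computation are unrestricted. Put $e_{\theta,t}=\theta-\hat\theta_t$, $|e_t|=\max\{\|x_t-\hat x_t\|,\|e_{\theta,t}\|\}$, and
\[
D_t(\rho)=\max\Big\{\rho^t|e_0|,\ \max_{j\in\mathbb{I}_{[1,t]}}\rho^{j-1}\|d_{t-j}\|\Big\}.
\]

\begin{defn}[Robust estimator]\label{def:robust}
Let $c\ge1$ and $\rho\in(0,1)$. An estimator is $(c,\rho)$-robust if
\begin{equation}\label{eq:robust}
|e_t|\le c\,D_t(\rho)
\end{equation}
for all $t\ge0$ along all trajectories.
\end{defn}

This is the robust exponential convergence of \cite{SM2023}, with a common gain and rate for the two terms. We evaluate such estimators under the following noise model.

\begin{assum}[Noise]\label{ass:noise}
The sequences $(w_t)$ and $(v_t)$ are i.i.d.\ and mutually independent, with supports $\mathbb{W}_0,\mathbb{V}_0$ and $\Ex\|d_0\|<\infty$. For some $r,\underline g,\overline g>0$:
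\begin{itemize}
\item[(a)] $\mathbb{B}_r\subseteq\mathbb{W}_0$, and $v_t$ has a density $g\le\overline g$ with $g\ge\underline g$ on $\mathbb{B}_r$;
\item[(b)] $\mathbb{W}_0+\mathbb{B}_r\subseteq\mathbb{W}$ and $\mathbb{V}_0+\mathbb{B}_r\subseteq\mathbb{V}$.
\end{itemize}
\end{assum}

Nondegenerate Gaussian noise and uniform noise on a centered box satisfy (a). Part (b) asks that \eqref{eq:robust} survive a slight excess of the disturbances over the noise model. Section~\ref{sec:example} shows that it cannot be dropped. We call the noise \emph{bounded} if $\mathbb{W}_0\times\mathbb{V}_0$ is bounded, and then let $\bar d$ be the largest norm in this set. Otherwise, $\bar d=2\Ex\|d_0\|$. We write $\mathcal F_t$ for the $\sigma$-algebra generated by $d_0,\dots,d_{t-1}$.

\begin{assum}[Regularity and stabilizability]\label{ass:stab}
There are $P\succeq I$, $L\ge1$, and $\mu\in[0,1)$ such that
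\begin{align*}
&\|f(x,u,w,\theta)-f(x,u,\tilde w,\tilde\theta)\|_P\\
&\hspace{3cm}\le L(\|w-\tilde w\|+\|\theta-\tilde\theta\|),\\
&\|h(x,u,\theta)-h(\tilde x,u,\tilde\theta)\|\le L(\|x-\tilde x\|+\|\theta-\tilde\theta\|)
\end{align*}
for all admissible arguments. Moreover, whenever $w\in\mathbb{W}_0$ and $L\|x-\tilde x\|_P\le r$, there is for each $u,\theta$ some $\tilde w$ with $\|\tilde w-w\|\le L\|x-\tilde x\|_P$ and
\begin{equation}\label{eq:stab}
\|f(\tilde x,u,\tilde w,\theta)-f(x,u,w,\theta)\|_P\le\mu\|x-\tilde x\|_P .
\end{equation}
\end{assum}

Condition \eqref{eq:stab} is a one-step form of the incremental stabilizability used in \citep{Allan2021}. It holds if $f$ is a contraction in $x$, in which case $w$ may be absent. It also holds if $f=f_0(x,u,\theta)+Ew$ with $f_0$ Lipschitz and $E$ of full row rank, or if $f=\Phi x+f_0(u,\theta)+Ew$ with $(\Phi,E)$ stabilizable.

\begin{assum}[Joint $\delta$-IOSS]\label{ass:ioss}
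There are $\underline M,\overline M,Q,R\succ0$ and $\lambda\in(0,1)$ such that any two trajectories on any interval $\mathbb{I}_{[s,t]}$ satisfy, with $z_t=(x_t,\theta)$,
\begin{align}
&\|z_t-\tilde z_t\|_{\underline M}^2\le\lambda^{t-s}\|z_s-\tilde z_s\|_{\overline M}^2\label{eq:ioss}\\
&\quad+\sum_{j=1}^{t-s}\lambda^{j-1}\big(\|d_{t-j}-\tilde d_{t-j}\|_Q^2+\|y_{t-j}-\tilde y_{t-j}\|_R^2\big).\nonumber
\end{align}
\end{assum}

This follows from a joint $\delta$-IOSS Lyapunov function in the sense of \cite{SM2023} if the input excites all trajectory pairs. It is a uniform excitation condition. In particular, it does not cover their Chua circuit example, where excitation is checked only along the simulated run.

An estimator is \emph{consistent} (\emph{strongly consistent}) if $\hat\theta_t\to\theta$ in probability (almost surely) for all $(x_0,\theta)$. Its steady-state error is
\[
\sup_{(x_0,\theta)\in\mathbb{X}\times\Theta}\ \limsup_{t\to\infty}\ \Ex\|e_{\theta,t}\|^2 .
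\]
Let $\mathcal E(c,\rho)$ be the infimum of this quantity over all $(c,\rho)$-robust estimators, and $\mathcal E_\infty$ the infimum over all estimators. Since $\Theta$ is bounded, $\mathcal E_\infty=0$ if a consistent estimator exists. The goal is to determine $\mathcal E(c,\rho)$. The answer is expressed by
\begin{equation}\label{eq:Psi}
\Psi(c,\rho)=\exp\Big(-\frac{p\,(\ln^+c)^2}{2\gamma}\Big).
\end{equation}

\section{A lower bound for all robust estimators}\label{sec:lower}

Occasionally, the noise makes the recent outputs resemble the noise-free response to a wrong parameter. A robust estimator must then follow that parameter, however strongly the older data contradict it. To quantify this, define
\[
\tau=\frac{r}{4L},\qquad
\delta=\min\Big\{\frac{(1-\mu)\tau}{4L},\frac{\Delta}{4}\Big\},\qquad
A_0=\frac{\bar d+r}{\delta},
\]
\[
\chi=\underline g\,\omega_p(r/2)^p\inf_{\|k\|\le r}\Prob(\|w_0-k\|\le2\delta).
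\]
Note that $2\delta\le\tau/2$ and $A_0\ge16$. Also $\chi\in(0,1]$, because $\mathbb{B}_r$ is covered by finitely many balls of radius $\delta$ centered in $\mathbb{W}_0$. For given $c$ and $\rho$, let
\begin{equation}\label{eq:K}
K=\lceil\ln(A_0c)/\gamma\rceil,\qquad \beta=\chi^K\rho^{pK(K+1)/2}.
\end{equation}

\begin{lem}\label{lem:mimic}
Let Assumptions~\ref{ass:noise} and \ref{ass:stab} hold. Fix $(x_0,\theta)$ and a time $t$ with $c\rho^t(|e_0|+\bar d+r)\le\delta$, so that $s:=t-K\ge0$. If an estimator satisfies \eqref{eq:robust} at time $t$ along all trajectories, then
\[
\Prob(\|e_{\theta,t}\|\ge\delta\mid\mathcal F_s)\ge\beta
\]
on the event $\mathcal G=\{\rho^{s-1-i}\|d_i\|\le\bar d\text{ for all }i<s\}$.
\end{lem}

\begin{pf}
Since $\Theta$ is convex and $4\delta\le\Delta$, there is $\tilde\theta\in\Theta$ with $\|\theta-\tilde\theta\|=2\delta$. We construct a second trajectory with parameter $\tilde\theta$, initial state $\tilde x_0=x_0$, and the same outputs as the true one, while maintaining
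\begin{equation}\label{eq:tube}
\|x_i-\tilde x_i\|_P\le\tau .
\end{equation}
Equality of the outputs means $\tilde v_i=v_i-a_i$, where $a_i=h(\tilde x_i,u_i,\tilde\theta)-h(x_i,u_i,\theta)$. Under \eqref{eq:tube}, we have $\|a_i\|\le L(\tau+2\delta)\le r/2$.

\textbf{Part I.} Fix a history $d_0,\dots,d_{s-1}\in\mathbb{W}_0\times\mathbb{V}_0$ in $\mathcal G$. For $i<s$, take $\tilde w_i$ from \eqref{eq:stab} applied to $x_i,\tilde x_i,w_i,\theta$. Then $\|\tilde w_i-w_i\|\le r/4$ and
\[
\|x_{i+1}-\tilde x_{i+1}\|_P\le\mu\tau+2L\delta\le\tau .
\]
Thus \eqref{eq:tube} holds up to time $s$. Moreover, $\|\tilde d_i-d_i\|\le r$, and $\tilde d_i\in\mathbb{D}$ by Assumption~\ref{ass:noise}(b).

\textbf{Part II.} For $i\in\mathbb{I}_{[s,t-1]}$, set $\tilde w_i=0$. Suppose that \eqref{eq:tube} holds at time $i$. By \eqref{eq:stab} with the two states interchanged, there is $k_i$ with $\|k_i\|\le r/4$ and
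\[
\|f(x_i,u_i,k_i,\theta)-f(\tilde x_i,u_i,0,\theta)\|_P\le\mu\tau .
\]
Call $d_i$ \emph{misleading} if
\begin{equation}\label{eq:mislead}
\|w_i-k_i\|\le2\delta,\qquad \|v_i-a_i\|\le\tfrac r2\rho^{\,i-s+1}.
\end{equation}
In this case $\|x_{i+1}-\tilde x_{i+1}\|_P\le\mu\tau+4L\delta\le\tau$, so the construction continues. Also $\tilde d_i=(0,v_i-a_i)\in\mathbb{D}$. The points $k_i,a_i$ are determined by the history before time $i$, and both balls in \eqref{eq:mislead} lie in $\mathbb{B}_r$. Hence the set \eqref{eq:mislead} has probability at least $\chi\rho^{p(i-s+1)}$.

\textbf{Part III.} Suppose that $d_s,\dots,d_{t-1}$ are all misleading. By \eqref{eq:K}, $c\rho^K(\bar d+r)\le\delta$. Therefore,
\begin{align*}
c\rho^{t-1-i}\|\tilde d_i\|&\le c\rho^K(\bar d+r)\le\delta, && i<s,\\
c\rho^{t-1-i}\|\tilde d_i\|&\le c\rho^Kr/2\le\delta, && s\le i<t .
\end{align*}
The initial error of the second trajectory is at most $|e_0|+2\delta$, and $c\rho^t(|e_0|+2\delta)\le\delta$. Both trajectories produce the same estimate. Applying \eqref{eq:robust} to the second gives $\|\hat\theta_t-\tilde\theta\|\le\delta$, and hence $\|e_{\theta,t}\|\ge\delta$.

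Finally, let $\varphi_i(d_0,\dots,d_{i-1})$ be the probability of $\|e_{\theta,t}\|\ge\delta$ when the remaining disturbances are random. This function is Borel, and $\varphi_i$ is the average of $\varphi_{i+1}$ over $d_i$. On the histories constructed above, $\varphi_t=1$. Backward induction with Part~II gives $\varphi_s\ge\prod_{j=1}^K\chi\rho^{pj}=\beta$. The induction treats each history separately, so the choices of $\tilde w_i$ and $k_i$ need not be measurable.
\end{pf}

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{ass:noise} and \ref{ass:stab} hold, and let $\rho_0\in(0,1)$. There is $A_1\ge1$ such that, for all $c\ge1$ and $\rho\in[\rho_0,1)$, every $(c,\rho)$-robust estimator satisfies
\[
\liminf_{t\to\infty}\Prob(\|e_{\theta,t}\|\ge\delta)\ge\Psi(A_1c,\rho)
\]
for every $(x_0,\theta)$. In particular, no robust estimator is consistent.
\end{thm}

\begin{pf}
Lemma~\ref{lem:mimic} applies for all large $t$. For bounded noise, $\Prob(\mathcal G)=1$. Otherwise, Markov's inequality and $1-a/2\ge\exp(-a)$ for $a\in[0,1]$ give
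\[
\Prob(\mathcal G)\ge\prod_{j\ge0}\Big(1-\frac{\rho^j}2\Big)\ge\exp\Big(\frac{-1}{1-\rho}\Big)\ge\exp(-2K).
\]
Here we used $1/(1-\rho)\le1+1/\gamma$ and $K\ge\max\{1,1/\gamma\}$. It remains to show that
\begin{equation}\label{eq:beta}
\beta\exp(-2K)\ge\Psi(A_1c,\rho).
\end{equation}
Put $X=\gamma K\le\ln(A_0c)+\gamma_0$ and $a=\gamma_0/2+(2+\ln(1/\chi))/p$. Then
\[
\frac{2\gamma}{p}\Big(2K+\ln\frac1\beta\Big)\le X^2+2aX\le(X+a)^2,
\]
which gives \eqref{eq:beta} with $A_1=A_0\exp(\gamma_0+a)$.
\end{pf}

\begin{rem}[Feedback and weaker bounds]
The two trajectories in the proof have the same outputs. Theorem~\ref{thm:lower} therefore remains true if $u_t$ is any Borel function of past outputs, so experiment design cannot remove the floor. For bounded noise, consistency also fails if the terms of \eqref{eq:robust} are replaced by $\zeta(|e_0|,t)$ and $\zeta(\|d_{t-j}\|,j-1)$ for any $\zeta\in\mathcal{KL}$. To see this, choose $K$ with $\zeta(\bar d+r,K)\le\delta$, and use a fixed second radius $\eta\in(0,r/2]$ with $\zeta(\eta,0)\le\delta$ in \eqref{eq:mislead}.
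\end{rem}

\section{A moving horizon scheme attaining the bound}\label{sec:upper}

We start from the MHE scheme of \cite{SM2023}. Let $N_t=\min\{t,N\}$ and $\bar z_0=(\hat x_0,\hat\theta_0)$. At time $t$, it minimizes
\begin{align}
J_t={}&2\lambda^{N_t}\|\tilde z_{t-N_t}-\bar z_{t-N_t}\|^2_{\overline M}\label{eq:MHE}\\
&+\sum_{j=1}^{N_t}\lambda^{j-1}\big(2\|\tilde d_{t-j}\|_Q^2+\|\tilde y_{t-j}-y_{t-j}\|_R^2\big)\nonumber
\end{align}
over trajectories on $\mathbb{I}_{[t-N_t,t]}$. Its output $\bar z_t=(\bar x_t,\bar\theta_t)$ is the terminal value of a minimizer. The cost is continuous and coercive, so a Borel choice of minimizer exists.

\begin{lem}\label{lem:MHE}
Under Assumption~\ref{ass:ioss}, for every $\rho_0\in(\sqrt\lambda,1)$ there is $c_0$ such that this estimator is $(c_0,\rho_0)$-robust for all sufficiently large $N$.
\end{lem}

This is essentially the result of \cite{SM2023}; the appendix recalls the argument. Since $c_0$ does not depend on $N$, Theorem~\ref{thm:lower} shows that the error floor of MHE does not vanish as $N\to\infty$.

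In the rest of this section, $(\bar x_t,\bar\theta_t)$ is any $(c_0,\rho_0)$-robust estimator, for instance the one above, and $\bar e_t$ is its error. Let $\check\theta_t$ be an arbitrary \emph{reference estimator}, chosen for its statistical accuracy. For $\rho\in[\rho_0,1)$, define the prediction errors and their discounted maximum by
\[
\nu_t=y_t-h(\bar x_t,u_t,\bar\theta_t),\qquad V_t=\max_{j\in\mathbb{I}_{[1,t]}}\rho^{j-1}\|\nu_{t-j}\|,
\]
with $V_0=0$. Given $b>0$ and an integer $T\ge0$, the proposed scheme is
\begin{subequations}\label{eq:scheme}
\begin{align}
\mathbb{A}_t&=\operatorname{conv}\{\bar\theta_i: i\in\mathbb{I}_{[\max\{0,t-T\},t]}\}+\mathbb{B}_{bV_t},\\
\hat\theta_t&=\arg\min_{\vartheta\in\mathbb{A}_t}\|\vartheta-\check\theta_t\|,\qquad \hat x_t=\bar x_t .
\end{align}
\end{subequations}
For $T=0$, this is a projection onto a ball. In general, $\hat\theta_t$ lies on the segment from $\check\theta_t$ to its projection onto the convex hull, so $\hat\theta_t\in\Theta$. Since a projection does not increase the distance to points of $\mathbb{A}_t$,
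\begin{equation}\label{eq:mse}
\Ex\|e_{\theta,t}\|^2\le\Ex\|\theta-\check\theta_t\|^2+\Delta^2\,\Prob(\theta\notin\mathbb{A}_t).
\end{equation}
The scheme rests on two properties of $V_t$. It is always bounded by a multiple of $D_t(\rho)$, yet under random noise it is very rarely small. Put
\[
\kappa=1+2Lc_0/\rho_0,\qquad \sigma=(\overline g\,\omega_p)^{-1/p}.
\]

\begin{lem}\label{lem:V}
Let Assumptions~\ref{ass:noise} and \ref{ass:stab} hold.
\begin{itemize}
\item[(a)] The estimator \eqref{eq:scheme} is $(c_0\rho^{-T}+b\kappa,\rho)$-robust for every reference estimator.
\item[(b)] If $a>0$ and $a\rho^t\le1$, then $\Prob(V_t\le\sigma/a)\le\Psi(a,\rho)$.
\end{itemize}
\end{lem}

\begin{pf}
(a) For $i\le t$, we have $|\bar e_i|\le c_0D_i(\rho)\le c_0\rho^{i-t}D_t(\rho)$. Together with $\|\nu_i\|\le2L|\bar e_i|+\|d_i\|$, this gives $V_t\le\kappa D_t(\rho)$. It also shows that $\bar x_t$ and all points of the convex hull have error at most $c_0\rho^{-T}D_t(\rho)$. The triangle inequality proves the claim.

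(b) The difference $\nu_i-v_i$ is $\mathcal F_i$-measurable, and $v_i$ is independent of $\mathcal F_i$. Hence
\[
\Prob(\|\nu_i\|\le\eta\mid\mathcal F_i)\le\min\{1,(\eta/\sigma)^p\}
\]
for all $\eta>0$. The event $V_t\le\sigma/a$ requires $\|\nu_{t-1-j}\|\le\sigma\rho^{-j}/a$ for all $j\in\mathbb{I}_{[0,t-1]}$. Successive conditioning bounds its probability by
\[
\exp\Big(-p\sum_{j=0}^{t-1}\max\{\ln a-j\gamma,0\}\Big).
\]
The summands are nonincreasing and would vanish for $j\ge t$. The sum is thus at least $\int_0^\infty\max\{\ln a-\gamma\xi,0\}\,d\xi=(\ln^+a)^2/(2\gamma)$.
\end{pf}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:noise} and \ref{ass:stab} hold, and let a $(c_0,\rho_0)$-robust estimator exist, as is the case under Assumption~\ref{ass:ioss}. There is $A\ge2c_0$ such that
\begin{align}
\max\{\mathcal E_\infty,\ \delta^2\Psi(Ac,\rho)\}&\le\mathcal E(c,\rho)\nonumber\\
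&\le\mathcal E_\infty+\Delta^2\Psi(c/A,\rho)\label{eq:main}
\end{align}
for all $c\ge2c_0$ and $\rho\in[\rho_0,1)$. If $\mathcal E_\infty=0$, there is $A'$ such that $c^*(\varepsilon,\rho)=\inf\{c\ge1:\mathcal E(c,\rho)\le\varepsilon\}$ satisfies
\begin{equation}\label{eq:cstar}
\frac1{A'}\le\frac{c^*(\varepsilon,\rho)}{\exp\sqrt{\frac2p\ln\frac1\rho\,\ln\frac1\varepsilon}}\le A'
\end{equation}
for all $\varepsilon\in(0,1)$ and $\rho\in[\rho_0,1)$.
\end{thm}

\begin{pf}
Let $A=\max\{A_1,\,2\kappa\Delta/\sigma,\,2c_0\}$. The lower bound follows from Theorem~\ref{thm:lower}, and it holds for all $c\ge1$. For the upper bound, take $T=0$ and $b=c/(2\kappa)$. The scheme is $(c,\rho)$-robust by Lemma~\ref{lem:V}(a). If $V_t>\sigma A/c$, then $bV_t>\Delta$, so $\Theta\subseteq\mathbb{A}_t$ and $\hat\theta_t=\check\theta_t$. By Lemma~\ref{lem:V}(b),
\begin{equation}\label{eq:agree}
\Prob(\Theta\not\subseteq\mathbb{A}_t)\le\Psi(c/A,\rho)\quad\text{if }c\rho^t\le A .
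\end{equation}
Insert this into \eqref{eq:mse} and take the infimum over reference estimators.

For \eqref{eq:cstar}, write $\ell(a)=\sqrt{(2\gamma/p)\ln^+(a/\varepsilon)}$. Solving the two bounds for $c$ gives
\[
A^{-1}\exp\ell(\delta^2)\le c^*(\varepsilon,\rho)\le A\exp\ell(\Delta^2).
\]
The claim follows from $|\ell(a)-\ell(1)|\le\sqrt{(2\gamma_0/p)|\ln a|}$.
\end{pf}

\begin{rem}[Small noise]\label{rem:scale}
For bounded noise, $\|\theta-\bar\theta_t\|\le c_0\bar d$ for all large $t$. For $T=0$, we then have $\theta\in\mathbb{A}_t$ if $bV_t\ge c_0\bar d$, and always $\|e_{\theta,t}\|\le\max\{\|\theta-\check\theta_t\|,c_0\bar d\}$. Hence $\Delta$ may be replaced by $c_0\bar d$ in \eqref{eq:main} and in $A$. Suppose that $\mathbb{D}$ and the supports are convex, and scale the noise by $\epsilon\in(0,1]$. Then $r,\delta,\bar d,\sigma$ can all be scaled by $\epsilon$, which leaves $A$ unchanged. The trade-off thus measures the error relative to the noise level, and persists at noise levels for which \eqref{eq:robust} is informative.
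\end{rem}

The upper bound in \eqref{eq:main} is useful only for $c>A$. The next result shows that, with $T>0$, an arbitrarily small increase over $c_0$ is enough to obtain an exponentially small excess error as $\rho\to1$.

\begin{thm}\label{thm:gain}
Let the assumptions of Theorem~\ref{thm:main} hold, with bounded noise. For every $c>c_0$ there is $\alpha>0$ such that
\[
\mathcal E(c,\rho)\le\mathcal E_\infty+2\Delta^2\exp(-\alpha/\gamma),\qquad\rho\in[\rho_0,1).
\]
If $\mathcal E_\infty=0$, then $\ln(1/\mathcal E(c,\rho))$ is of exact order $1/(1-\rho)$ as $\rho\to1$.
\end{thm}

\begin{pf}
Let $c'=(c+c_0)/2$, $T=\lfloor\ln(c'/c_0)/\gamma\rfloor$, and $b=(c-c')/\kappa$. The scheme is $(c,\rho)$-robust by Lemma~\ref{lem:V}(a). Put $\eta=b\sigma/2$. Then $\theta\in\mathbb{A}_t$ if $V_t>\sigma/2$ and $|\bar e_i|\le\eta$ for some $i\in\mathbb{I}_{[t-T,t]}$. For large $t$, the first condition fails with probability at most $\Psi(2,\rho)$.

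For the second, choose an integer $k\ge1$ with $c_0\rho_0^k\bar d\le\eta$, and let $\chi_1=\Prob(\|d_0\|\le\eta/c_0)^k>0$. For large $i$, robustness gives $|\bar e_i|\le\eta$ whenever $d_{i-k},\dots,d_{i-1}$ all have norm at most $\eta/c_0$. This event has probability $\chi_1$, and these events are independent for $i=t,t-k,t-2k,\dots$. The number of such $i$ in $\mathbb{I}_{[t-T,t]}$ is
\[
\lfloor T/k\rfloor+1\ge(T+1)/k\ge\ln(c'/c_0)/(k\gamma).
\]
Thus $\Prob(\theta\notin\mathbb{A}_t)\le2\exp(-\alpha/\gamma)$ for large $t$, where
\[
\alpha=\min\{p(\ln2)^2/2,\ \chi_1\ln(c'/c_0)/k\}
\]
does not depend on $\rho$. Now apply \eqref{eq:mse}. The last statement follows with Theorem~\ref{thm:lower} and $\gamma/(1-\rho)\to1$.
\end{pf}

Since the initial robust estimator is arbitrary, this applies to every gain above the infimum of the gains achievable at any rate.

Consistency requires a guarantee that weakens over time. We call an estimator $(c_t,\rho_t)$-robust if $|e_t|\le c_tD_t(\rho_t)$ for all $t$ along all trajectories. We assume that $c_t\ge1$, $\rho_t\in[\rho_0,1)$, and $c_t\rho_t^t\to0$, so that the bound still implies convergence without disturbances. No monotonicity is needed.

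\begin{thm}\label{thm:as}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $A$ be the constant from its proof.
\begin{itemize}
\item[(a)] Let $c_t\ge2c_0$. For every reference estimator, there is a $(c_t,\rho_t)$-robust estimator with the following properties. If $\Psi(c_t/A,\rho_t)\to0$, then $\Prob(\hat\theta_t=\check\theta_t)\to1$. If $\sum_t\Psi(c_t/A,\rho_t)<\infty$, then almost surely $\hat\theta_t=\check\theta_t$ for all large $t$.
\item[(b)] If the noise is bounded and $\sum_t\Psi(Ac_t,\rho_t)=\infty$, then every $(c_t,\rho_t)$-robust estimator satisfies $\|e_{\theta,t}\|\ge\delta$ infinitely often, almost surely, for every $(x_0,\theta)$.
\end{itemize}
\end{thm}

\begin{pf}
(a) At time $t$, apply \eqref{eq:scheme} with $T=0$, $b=c_t/(2\kappa)$, and $\rho=\rho_t$. The claims follow from Lemma~\ref{lem:V}(a), \eqref{eq:agree}, and the Borel--Cantelli lemma.

(b) Let $K_t,\beta_t$ be given by \eqref{eq:K} for $(c_t,\rho_t)$, and let $\mathcal B_t=\{\|e_{\theta,t}\|\ge\delta\}\in\mathcal F_t$. Since the noise is bounded, Lemma~\ref{lem:mimic} gives $\Prob(\mathcal B_t\mid\mathcal F_{t-K_t})\ge\beta_t$ almost surely for all $t\ge t_0$, where $t_0$ is any sufficiently large time. Partition these times into the classes
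\[
\mathcal T_{k,l}=\{t\ge t_0: K_t=k,\ t\equiv l \bmod k\},\qquad 0\le l<k,
\]
and put $S_{k,l}=\sum_{t\in\mathcal T_{k,l}}\beta_t$. Distinct times in $\mathcal T_{k,l}$ are at least $k$ apart. Successive conditioning within one class therefore gives
\[
\Prob(\text{no $\mathcal B_t$ with $t\ge t_0$ occurs})\le\exp(-S_{k,l}).
\]
If all $S_{k,l}$ were bounded by some $S$, then \eqref{eq:beta} would imply
\[
\sum_{t\ge t_0}\Psi(Ac_t,\rho_t)\le S\sum_{k\ge1}k\exp(-2k)<\infty,
\]
a contradiction. So the probability above is zero for every large $t_0$.
\end{pf}

\begin{rem}[Critical gain growth]\label{rem:growth}
Fix $\rho\in[\rho_0,1)$. By (a), an arbitrarily slow divergence of $c_t$ is enough to inherit consistency and any limit distribution from the reference estimator. Almost sure convergence has a threshold. Let the noise be bounded, let a strongly consistent estimator exist, and put
\[
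c_t^*=\exp\sqrt{(2/p)\ln(1/\rho)\ln^+ t}.
\]
For $t\ge1$, we have $\Psi(c_t^*,\rho)=1/t$, while
\[
\Psi(2c_t^*,\rho)\le t^{-1}\exp\big(-\ln2\,\sqrt{(2p/\gamma)\ln t}\big)
\]
is summable. Hence strong consistency is possible with gain $2Ac_t^*$ and impossible with gain $\max\{1,c_t^*/A\}$.
\end{rem}

\section{Sufficient conditions for a consistent reference estimator}\label{sec:cons}

The term $\mathcal E_\infty$ in \eqref{eq:main} cannot be omitted. Consider $x_{t+1}=w_t$ and $y_t=(\cos(x_t+\theta),\sin(x_t+\theta))+v_t$, with $\mathbb{X}=\mathbb{R}$, $\Theta=[0,1]$, and $w_t$ uniform on $[-\pi,\pi]$. Assumption~\ref{ass:ioss} holds because
\[
|\theta-\tilde\theta|\le|x_t-\tilde x_t|+\tfrac\pi2(\|y_t-\tilde y_t\|+\|v_t-\tilde v_t\|).
\]
Yet the law of the outputs depends only on $x_0+\theta$, so $\mathcal E_\infty>0$. We now show that this cannot happen for the following class.

\begin{assum}[Output-injection form]\label{ass:form}
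The system satisfies
\[
f(x,u,w,\theta)=\Phi x+\phi(Cx,u,\theta)+Ew,\quad h(x,u,\theta)=Cx,
\]
with constant matrices $\Phi,C,E$ and continuous $\phi$. The sets $\mathbb{X},\mathbb{U}$ are compact, the noise is bounded, and $\mathbb{X},\mathbb{W}_0$ are convex.
\end{assum}

The systems of \cite[Sec.~4]{SM2023} have this form when their closed-loop matrix $\Phi$ is constant, which is the case in which their excitation condition can be checked online. Indeed, their assumptions then make $f-\Phi x$ constant in $x$ on the level sets of $Cx$.

\begin{thm}\label{thm:cons}
Let Assumptions~\ref{ass:noise}, \ref{ass:ioss}, and \ref{ass:form} hold. Then there is a strongly consistent estimator, which depends on the noise law. In particular, $\mathcal E_\infty=0$.
\end{thm}

\begin{pf}
Fix a block length $K\ge1$. Let $\mathbb{U}_K$ be the closure of the set of input blocks $(u_{iK},\dots,u_{iK+K-1})$, $i\ge0$. Let $O(x,\mathbf u,\mathbf w,\vartheta)$ be the sequence of the $K$ noise-free outputs generated from the state $x$ by the blocks $\mathbf u,\mathbf w$ and the parameter $\vartheta$. Let $\mathcal M_K(\vartheta)$ be the set of laws of
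\begin{equation}\label{eq:block}
\big(\mathbf u,\ O(x,\mathbf u,\mathbf w,\vartheta)+\mathbf v\big),
\end{equation}
where $(x,\mathbf u)$ has an arbitrary law $\Lambda$ on $\mathbb{X}\times\mathbb{U}_K$ and $\mathbf w,\mathbf v$ are independent noise blocks. All these laws are supported in one compact set. The law of \eqref{eq:block} is weakly continuous in $(\Lambda,\vartheta)$, which ranges over a compact set. Hence $\mathcal M_K$ has a compact graph.

\textbf{Part I.} We show that $\theta=\tilde\theta$ if $\mathcal M_K(\theta)$ and $\mathcal M_K(\tilde\theta)$ intersect for every $K$. Let $(\Lambda,\theta)$ and $(\tilde\Lambda,\tilde\theta)$ give the same law of \eqref{eq:block}. Since $\mathbf v$ is bounded, its characteristic function is analytic, and hence nonzero on a dense set. Dividing by it shows that the two laws of $(\mathbf u,O)$ agree. Their common support is the image of $\operatorname{supp}\Lambda\times\mathbb{W}_0^K$ under the first parameter and of $\operatorname{supp}\tilde\Lambda\times\mathbb{W}_0^K$ under the second.

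Fix $(x,\mathbf u)\in\operatorname{supp}\Lambda$. It follows that, for every $\mathbf w\in\mathbb{W}_0^K$, the set
\begin{align*}
\Gamma(\mathbf w)=\{\tilde{\mathbf w}\in\mathbb{W}_0^K:\ &O(\tilde x,\mathbf u,\tilde{\mathbf w},\tilde\theta)=O(x,\mathbf u,\mathbf w,\theta)\\
&\text{for some }\tilde x\in\mathbb{X}\}
\end{align*}
is nonempty. Write $O(x,\mathbf u,\mathbf w,\theta)=(o_0,\dots,o_{K-1})$. The equality in this definition says that the solution of
\[
\tilde x_{i+1}=\Phi\tilde x_i+\phi(o_i,\mathbf u_i,\tilde\theta)+E\tilde{\mathbf w}_i,\qquad\tilde x_0=\tilde x,
\]
satisfies $C\tilde x_i=o_i$ for all $i<K$. This condition is affine in $(\tilde x,\tilde{\mathbf w})$, so $\Gamma(\mathbf w)$ is convex. The graph of $\Gamma$ is closed since $O$ is continuous and $\mathbb{X}$ is compact.

By the theorem of \cite{Kakutani1941}, a set-valued self-map of a compact convex subset of a Euclidean space with closed graph and nonempty convex values has a fixed point. Thus $\mathbf w\in\Gamma(\mathbf w)$ for some $\mathbf w$. With zero measurement noise, we obtain two trajectories with parameters $\theta,\tilde\theta$ that have the same disturbances and the same outputs. Inequality \eqref{eq:ioss} extends to input blocks in $\mathbb{U}_K$ by continuity. It shows that $\|\theta-\tilde\theta\|^2$ is at most $\lambda^K$ times a constant independent of $K$. Letting $K\to\infty$ proves the claim.

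\textbf{Part II.} Let $\Pi_{K,t}$ be the empirical law of the first $\lfloor t/K\rfloor$ consecutive input-output blocks of length $K$. With $\dist$ taken in the bounded Lipschitz metric, let $\check\theta_t$ be a Borel minimizer over $\Theta$ of the continuous function
\[
F_t(\vartheta)=\sum_{K=1}^t2^{-K}\dist(\Pi_{K,t},\mathcal M_K(\vartheta)).
\]
Given $\mathcal F_{iK}$, the law of the block starting at time $iK$ belongs to the convex set $\mathcal M_K(\theta)$. So does any average of these conditional laws. Apply the strong law for bounded martingale differences to a countable dense set of test functions on the common compact support. It gives $\dist(\Pi_{K,t},\mathcal M_K(\theta))\to0$ almost surely for every $K$.

Since the metric is bounded, $F_t(\check\theta_t)\le F_t(\theta)\to0$. Hence the distance between $\mathcal M_K(\check\theta_t)$ and $\mathcal M_K(\theta)$ tends to zero for every $K$. Let $\tilde\theta$ be a limit point of $(\check\theta_t)$. By compactness of the graph, $\mathcal M_K(\tilde\theta)$ meets $\mathcal M_K(\theta)$ for every $K$, so $\tilde\theta=\theta$ by Part~I.
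\end{pf}

If Assumption~\ref{ass:stab} also holds, then \eqref{eq:cstar}, Theorem~\ref{thm:gain}, and Remark~\ref{rem:growth} apply to this class with no further identifiability condition. Theorem~\ref{thm:cons} is an existence result, and we make no claim about the computational cost of its estimator.

\section{Numerical example}\label{sec:example}

Consider $y_t=\theta+v_t$ without a state. Let $\Theta=[-1,1]$, $\hat\theta_0=0$, $\mathbb{V}=\mathbb{R}$, and let $v_t$ be uniform on $[-\sigma,\sigma]$. Take for $\bar\theta_t$ the projection of $y_{t-1}$ onto $\Theta$, so that $c_0=1$, and for $\check\theta_t$ the projected sample mean. Here $\nu_t=v_t+\theta-\bar\theta_t$, so $V_t\le(1+1/\rho)D_t(\rho)$. The scheme \eqref{eq:scheme} with $T=0$ and $b=(c-1)/(1+1/\rho)$ is therefore $(c,\rho)$-robust. By Lemma~\ref{lem:V}(b) and the argument of Remark~\ref{rem:scale}, its steady-state error is at most $\sigma^2\Psi(b,\rho)$.

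For comparison, consider any linear estimator $\hat\theta_t=\sum_{j=1}^ta_{t,j}y_{t-j}$ satisfying \eqref{eq:robust}, with values allowed outside $\Theta$. This includes unconstrained MHE and least squares with any prescribed forgetting schedule. Taking $\theta=0$ in \eqref{eq:robust} gives $\sum_j|a_{t,j}|\rho^{1-j}\le c$. Taking $\theta=1$ and $v=0$ gives $\sum_ja_{t,j}\to1$. With $k=\lceil\ln(2c)/\gamma\rceil$, we obtain $\sum_{j>k}|a_{t,j}|\le1/2$ and hence $\liminf_t\sum_{j\le k}a_{t,j}\ge1/2$. By the Cauchy--Schwarz inequality, the steady-state error is at least $\sigma^2/(12k)$. An error $\varepsilon\sigma^2$ thus requires
\[
c\ge\tfrac12\exp\Big(\gamma\Big(\frac1{12\varepsilon}-1\Big)\Big),
\]
in contrast to \eqref{eq:cstar}. Table~\ref{tab:1} evaluates both bounds. At $c=10$, the proposed scheme is more accurate by six orders of magnitude than every linear estimator with the same worst-case guarantee.

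\begin{table}[ht]
\centering
\caption{Bounds on the steady-state error divided by $\sigma^2$, for $\rho=0.95$.}\label{tab:1}
\begin{tabular}{ccc}
\toprule
$c$ & Any linear estimator & Scheme \eqref{eq:scheme}\\
\midrule
$5$ & $\ge1.8\cdot10^{-3}$ & $\le1.4\cdot10^{-2}$\\
$10$ & $\ge1.4\cdot10^{-3}$ & $\le5.7\cdot10^{-10}$\\
$20$ & $\ge1.1\cdot10^{-3}$ & $\le1.1\cdot10^{-21}$\\
\bottomrule
\end{tabular}
\end{table}

The example also shows the role of Assumption~\ref{ass:noise}(b). If \eqref{eq:robust} is required only for $\mathbb{V}=[-\sigma,\sigma]$, we can project $y_{t-1}$ onto $\Theta\cap\bigcap_{i<t}[y_i-\sigma,y_i+\sigma]$. This estimator is $(1,\rho)$-robust for every $\rho$ and strongly consistent. By Theorem~\ref{thm:lower}, no estimator retains both properties once $\mathbb{V}$ is enlarged by any positive margin.

\section{Conclusion}

Under Assumptions~\ref{ass:noise} and \ref{ass:stab}, robust exponential convergence excludes consistent parameter estimation, whatever the horizon or the algorithm. For jointly $\delta$-IOSS systems that admit a consistent estimator, the unavoidable error is nevertheless very small. It is governed by the gain, the rate and the number of outputs through \eqref{eq:Psi}, and one projection added to MHE attains it up to a constant factor in the gain. The corresponding laws for singular measurement noise and for guarantees under intermittent excitation remain open.

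\appendix

\section{Proof of Lemma~\ref{lem:MHE}}

\begin{pf}
We follow \citep{Schiller2023L,SM2023}. The cost \eqref{eq:MHE} of the true trajectory is
\[
J_t^\circ=2\lambda^{N_t}\|z_{t-N_t}-\bar z_{t-N_t}\|_{\overline M}^2+2\sum_{j=1}^{N_t}\lambda^{j-1}\|d_{t-j}\|_Q^2,
\]
and the optimal cost satisfies $J_t^*\le J_t^\circ$. Apply \eqref{eq:ioss} to the true and the optimal trajectory, and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. This gives
\[
\|z_t-\bar z_t\|_{\underline M}^2\le J_t^*+J_t^\circ\le2J_t^\circ .
\]
Fix $\lambda_1\in(\lambda,\rho_0^2)$. For all large $N$, we have $4\lambda_{\max}(\overline M,\underline M)\lambda^N\le\lambda_1^N$. Iterating in steps of length $N$ then yields
\[
\|z_t-\bar z_t\|_{\underline M}^2\le4\lambda_1^t\|z_0-\bar z_0\|_{\overline M}^2+4\sum_{j=1}^t\lambda_1^{j-1}\|d_{t-j}\|_Q^2 .
\]
Since $\|d_{t-j}\|\le\rho_0^{1-j}D_t(\rho_0)$ and $\lambda_1<\rho_0^2$, the right-hand side is at most $D_t(\rho_0)^2$ times a constant independent of $t$ and $N$.
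\end{pf}

\end{document}
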